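# A Short Proof of Posterior Concentration in Adaptive Experiments with Multiple Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finan and Pouzo bound the estimation error of a policymaker who averages several Gaussian priors during an adaptive experiment. This paper proves their bound in about a page, by comparing the experiment with a randomized trial whose propensity score is constant. The proof gives the same radius and a smaller failure probability. The original statement is false on part of its stated range of confidence levels. I find the best constant defining that range, and recover the whole stated range by changing one constant in the radius. The same comparison improves the concentration rate from $1/(\sqrt t\,h^2)$ to $1/\sqrt{th}$, where $h$ is the degree of exploration.

## 1 Introduction

In an adaptive experiment, early outcomes determine later assignments, so the number of observations on a treatment depends on their values. A policymaker who also draws on earlier studies faces a second complication, because the weight she gives each study depends on the same data. Finan and Pouzo (2024), henceforth FP, show that she nevertheless learns the mean outcome, with an explicit finite-sample bound. This paper gives a simpler proof of that result.

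**Setup.** The policymaker updates one Gaussian prior per source and weights the posterior means by their marginal likelihoods. After $t$ instances, this yields an estimate $\zeta_t^\alpha$ of a treatment's mean $\theta$. Her assignment rule is arbitrary, except that the treatment's average propensity score is at least $h$ with probability at least $1-\omega$.

**Performance Criteria.** FP's main result, their Proposition 3.1, concerns the error of this estimate. It asserts that, for $0\le\varepsilon\le th^2$,

$$
\mathbf P\big(|\zeta^\alpha_t-\theta|>\Gamma(\gamma_\varepsilon,h/2)\big)\le 4(e^{-\varepsilon}+\omega),
\qquad
\gamma_\varepsilon:=\sigma\sqrt{\frac{2\upsilon\varepsilon}{h^2t}}. \tag{1.1}
$$

Here $\sigma^2$ is the outcome variance, $\upsilon$ is a sub-Gaussian constant, and $\Gamma$ is the explicit radius defined in Section 3. I treat this bound and its oracle corollary. FP's results on stopping rules and average payoffs are not considered.

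**Main Findings.** All the probability in the proof comes from one comparison. For the products used in Chernoff's method, an adaptive experiment with average propensity at least $h$ does no worse than a randomized controlled trial (RCT) with constant propensity $h$. This follows in a few lines from the inequality of arithmetic and geometric means.

The comparison gives (1.1), with right-hand side $3e^{-\varepsilon}+\omega$, for $\varepsilon\le t\,\mathrm{kl}(h/2,h)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. This range contains FP's when $h\le1/8$. For some larger $h$ it is smaller, and necessarily so: the constant $\mathrm{kl}(h/2,h)$ cannot be increased, and (1.1) fails at $h=1/2$, $t=40$, $\varepsilon=10$. With $h/4$ in place of $h/2$, the bound holds on all of FP's range for every $h$.

One more use of the comparison gives the rate $1/\sqrt{th}$. Learning therefore requires only $th\to\infty$ and $\omega\to0$, whereas FP's bound requires $th^4\to\infty$.

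**Contributions to the Literature.** The closest work is FP's own proof, which uses eight lemmas (their B.1, C.1–C.6 and D.1). It derives one Azuma–Hoeffding inequality for the outcomes and another for the gap between the frequency of play and the average propensity. It then tunes an auxiliary tolerance and reaches the final radius through three monotonicity lemmas.

The present proof replaces both concentration arguments by the RCT comparison. It never estimates that gap, and it needs no Hoeffding lemma, auxiliary tolerance or monotonicity of $\Gamma$. What remains of FP's argument is the check that the weights lie below the envelopes defining $\Gamma$. Lemma A.1 is a condensed, self-contained form of that check. All comparisons refer to FP's September 2024 version; I have not seen the text of the related paper Finan and Pouzo (2026).

The ingredients of the comparison are classical. The arithmetic–geometric mean step and the relative entropy exponent go back to Hoeffding (1963). Freedman (1973) bounds a count of dependent events through the sum of their conditional probabilities. Normalizing a product by its conditional means and then using concavity is the method of Fan, Grama and Liu (2012, Section 3). My contribution is to use this device for every probabilistic step of FP's result and to determine where the result holds.

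The improved rate is in line with work on sample means under dependence. See de la Peña (1999) for exponential bounds on martingale ratios, and Shin, Ramdas and Rinaldo (2019) for consistency and risk in bandits. Li and Simchi-Levi (2026) compare adaptive and fixed designs through the average propensity in order to study efficiency.

**Organization of the Paper.** Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The main proof consists of Appendices A, B and C.1. The extensions and counterexamples are proved in Appendices C.2 and D.

## 2 Setup

### 2.1 The Experiment

Fix a treatment $d$, a horizon $T\le\infty$, and an integer $1\le t\le T$. As in FP's analysis, covariates are suppressed. Let $\mathcal F_{s-1}$ be the information available before the assignment at instance $s$, and let $I_s$ indicate that $d$ is assigned.

**Assumption 1.** The potential outcome $Y_s$ of treatment $d$ is independent of $(\mathcal F_{s-1},I_s)$. It has the law of a fixed variable $Y$ with mean $\theta$ and variance $\sigma^2$.

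The analysis uses two statistics:

$$
N:=\sum_{s=1}^t I_s,\qquad S:=\sum_{s=1}^t I_s(Y_s-\theta).
$$

### 2.2 The Policy Rule

The propensity score is $\delta_s:=\mathbf P(I_s=1\mid\mathcal F_{s-1})$. FP's *structure of exploration* supplies numbers $h\in(0,1]$ and $\omega\in[0,1]$, which may depend on $t$ and $d$, such that

$$
\mathbf P(U)\ge1-\omega,\qquad U:=\Big\{t^{-1}\sum_{s=1}^t\delta_s\ge h\Big\}.
$$

Nothing else is assumed about the rule.

### 2.3 The Gaussian Learning Model

Let $\phi(\cdot\,;u,s^2)$ be the Gaussian density with mean $u$ and variance $s^2$. Each source $o\in\{0,\dots,L\}$ provides a Gaussian prior with non-random mean $\zeta_0^o$ and precision $\nu_o>0$. Write $b_o:=\zeta_0^o-\theta$ and $a_o:=|b_o|$.

The policymaker updates as if outcomes were Gaussian with variance one. The posterior mean $\zeta_t^o$ of source $o$ therefore satisfies

$$
\zeta_t^o-\theta=\frac{S+\nu_ob_o}{N+\nu_o}. \tag{2.1}
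$$

**Model Aggregation.** Her estimate is $\zeta_t^\alpha:=\sum_o\alpha_o\zeta_t^o$, where the weights sum to one and

$$
\alpha_o\ \propto\ \int\prod_{s=1}^t\phi(Y_s;u,1)^{I_s}\,\phi(u;\zeta_0^o,1/\nu_o)\,du. \tag{2.2}
$$

## 3 Analytical Results

The true outcomes need only be sub-Gaussian.

**Assumption 2.** For some $v>0$ and all real $\lambda$, $E[e^{\lambda(Y-\theta)}]\le e^{v\lambda^2/2}$.

FP's proof uses this assumption with $v=\upsilon\sigma^2$. Their printed assumption differs slightly, as Remark 3.1 explains.

To define the radius, take $\gamma\ge0$ and $g\in(0,1]$, and put

$$
\underline s_o^2:=\frac1{\nu_o}+\frac1T,\qquad \overline s_o^2:=\frac1{\nu_o}+\frac1{gt},
$$

$$
\underline w_o:=\frac1{\overline s_o}\exp\Big(-\frac{(\gamma+a_o)^2}{2g^2\underline s_o^2}\Big),\qquad
\overline w_o:=\frac1{\underline s_o}\exp\Big(-\frac{\max\{g^2a_o^2-2\gamma a_o,\,0\}}{2\overline s_o^2}\Big).
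$$

Then set

$$
\overline\alpha_o:=\min\Big\{1,\frac{\overline w_o}{\sum_j\underline w_j}\Big\},\qquad
\Omega_o:=\frac{\gamma t+\nu_oa_o}{gt+\nu_o},\qquad
\Gamma(\gamma,g):=\sum_{o=0}^L\overline\alpha_o\Omega_o .
$$

This is exactly FP's $\Gamma(\gamma,g,|\zeta_0-\theta|,\nu_0)$. In their notation, $\underline w_o=e^{\underline\ell_t}$ and $\overline w_o=e^{\overline\ell_t}$.

Finally, for $0<g<h$, let

$$
\mathrm{kl}(g,h):=g\log\frac gh+(1-g)\log\frac{1-g}{1-h},
$$

with the value $+\infty$ when $h=1$.

### 3.1 Concentration Bounds on the Posterior Mean

The main bound leaves both arguments of $\Gamma$ free.

**Proposition 3.1.** *Under Assumptions 1 and 2, for all $\gamma\ge0$ and $0<g<h$,*

$$
\mathbf P\big(|\zeta_t^\alpha-\theta|>\Gamma(\gamma,g)\big)\le 2e^{-t\gamma^2/(2v)}+e^{-t\,\mathrm{kl}(g,h)}+\omega .
$$

*Proof.* See Appendix C.1. ∎

The error can exceed $\Gamma$ only if $S>\gamma t$, $S<-\gamma t$ or $N<gt$. Each of these events makes a product over the treated units large. On $U$, the expectation of that product is bounded by its value in an RCT, so Markov's inequality finishes the proof.

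FP's bound follows by substitution.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold with $v=\upsilon\sigma^2$, or more generally with $h^2v\le\upsilon\sigma^2$. Then*

$$
\mathbf P\big(|\zeta_t^\alpha-\theta|>\Gamma(\gamma_\varepsilon,g)\big)\le3e^{-\varepsilon}+\omega
$$

*in each of the following cases:*

1. *$g=h/2$ and $0\le\varepsilon\le t\,\mathrm{kl}(h/2,h)$. This range contains $[0,th^2/2]$ for every $h$, and contains $[0,th^2]$ when $h\le1/8$.*
2. *$g=h/4$ and $0\le\varepsilon\le th^2$.*

*Proof.* See Appendix C.1. ∎

The oracle property, FP's Corollary 3.1, says that sufficiently stubborn sources drop out of the radius.

**Corollary 3.2.** *Fix $\eta>0$ and all parameters other than $a_1,\dots,a_L$. There is a $C$ such that, if $\min_{o\ne0}a_o\sqrt{\nu_o}\ge C$, then Proposition 3.1 and Corollary 3.1 hold with $\Omega_0+\eta$ in place of $\Gamma$.*

*Proof.* See Appendix C.2. ∎

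The radius in (1.1) has order $1/(\sqrt t\,h^2)$. Applying the comparison to the sample mean $S/N$ gives a smaller one.

**Proposition 3.2.** *Under Assumptions 1 and 2, let $0\le\varepsilon\le th/8$, and evaluate $\overline\alpha_o$ at $\gamma=2\sqrt{v\varepsilon/(th)}$ and $g=h/2$. Then*

$$
\mathbf P\bigg(|\zeta_t^\alpha-\theta|>2\sqrt{\frac{v\varepsilon}{th}}+\sum_{o=0}^L\overline\alpha_o\frac{\nu_oa_o}{th/2+\nu_o}\bigg)\le3e^{-\varepsilon}+\omega .
$$

*Proof.* See Appendix C.2. ∎

For fixed priors, the error is thus $O_{\mathbf P}(1/\sqrt{th})$ whenever $th\to\infty$ and $\omega\to0$. This order is attained in an RCT with propensity $h$ and Gaussian outcomes. There $N/(th)\to1$ in probability, and $\zeta_t^\alpha$ differs from the sample mean by $O_{\mathbf P}(1/N)$.

### 3.2 Sharpness of the Conditions

The restriction on $\varepsilon$ in Corollary 3.1(1) is needed even without adaptivity.

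**Proposition 3.3.** *Consider an RCT with propensity $h\in(0,1)$, so that $\omega=0$. Let $Y=\theta\pm1$ with equal probabilities and $v=\upsilon=\sigma=1$. Suppose there is a single source, with $\nu_0=1$.*

1. *If $c>\mathrm{kl}(h/2,h)$, then for every large $t$ there is a prior mean for which (1.1) fails at $\varepsilon=ct$.*
2. *Inequality (1.1) fails for $h=1/2$, $t=40$, $\varepsilon=th^2=10$ and $b_0=1000$.*

*Proof.* See Appendix D. ∎

The discrepancy with FP's range comes from their Lemma D.1. It states the tail bound $2e^{-4ta^2}$ for the frequency of play, while its proof yields $2e^{-2ta^2}$. With the latter exponent, their argument supports $\varepsilon\le th^2/2$, which Corollary 3.1(1) covers for every $h$.

**Remark 3.1 (The sub-Gaussian constant).** FP print their assumption as $E[e^{\lambda(Y-\theta)}]\le e^{\upsilon\sigma^2\lambda^2}$ for $\lambda>0$. They apply it for both signs of $\lambda$, as a two-sided bound requires, and with half that exponent. The printed exponent corresponds to $v=2\upsilon\sigma^2$, which Corollary 3.1 also covers when $h\le1/\sqrt2$.

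For larger $h$, the printed exponent does not imply (1.1). Assign $d$ at every instance, let $Y-\theta$ be standard Gaussian with $\upsilon=1/2$, and take one unbiased source. As $\nu_0\to\infty$, the left side of (1.1) tends to $\mathbf P(|S|/\sqrt t>\sqrt\varepsilon/h)$. This equals $e^{-(1+o(1))\varepsilon/(2h^2)}$ as $\varepsilon\to\infty$, whatever $t$ is. It eventually exceeds $4e^{-\varepsilon}$ if $2h^2>1$. △

## 4 Conclusions

FP's concentration bound reduces to two requirements: the treatment is assigned often enough, and its centered outcomes have a small sum. One comparison with an RCT establishes both. It also identifies the range of confidence levels on which the bound is valid, and shows that the rate of learning is governed by $th$.

# Appendix

## A Non-stochastic Bounds

**Lemma A.1.** *If $N\ge gt$ and $|S|\le\gamma t$, then $\alpha_o\le\overline\alpha_o$ for every $o$, and $|\zeta_t^\alpha-\theta|\le\Gamma(\gamma,g)$.*

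*Proof.* Put $m:=S/N$. As a function of $u$, the likelihood in (2.2) is proportional to $\phi(\theta+m;u,1/N)$. Convolving it with the Gaussian prior gives $\alpha_o=w_o/\sum_jw_j$, where

$$
w_o:=\frac1{s_o}\exp\Big(-\frac{(m-b_o)^2}{2s_o^2}\Big),\qquad s_o^2:=\frac1{\nu_o}+\frac1N .
$$

Since $gt\le N\le T$, we have $\underline s_o\le s_o\le\overline s_o$. Since $|m|\le\gamma/g$ and $g\le1$,

$$
g^2a_o^2-2\gamma a_o\ \le\ g^2(a_o^2-2a_o|m|)\ \le\ (m-b_o)^2\ \le\ (\gamma+a_o)^2/g^2 .
$$

Hence $\underline w_o\le w_o\le\overline w_o$, and so $\alpha_o\le\overline\alpha_o$. By (2.1), $|\zeta_t^o-\theta|\le\Omega_o$. Multiply these two bounds and sum over $o$. ∎

## B Concentration Inequalities

**Lemma B.1 (Comparison with an RCT).** *Let $f>0$ be a measurable function with $E[f(Y)]\le p\le1$, and let $Z:=\prod_{s=1}^tf(Y_s)^{I_s}$. Then*

$$
E[Z\,\mathbf 1_U]\le(1-h+hp)^t .
$$

When $p=E[f(Y)]$, the right-hand side is the expectation of $Z$ in an RCT with propensity $h$.

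*Proof.* The bound increases with $p$, so we may take $p=E[f(Y)]$. Given $\mathcal F_{s-1}$, the factor $f(Y_s)^{I_s}$ has mean $q_s:=1-(1-p)\delta_s>0$. Iterated expectations give $E[Z/\prod_sq_s]=1$. On $U$, the inequality of arithmetic and geometric means gives

$$
\prod_{s=1}^tq_s\le\Big(t^{-1}\sum_{s=1}^tq_s\Big)^t\le(1-h+hp)^t .
$$

Thus $Z\,\mathbf 1_U\le(1-h+hp)^t\,Z/\prod_sq_s$. Take expectations. ∎

## C Appendix for Section 3.1

### C.1 The Main Bound

*Proof of Proposition 3.1.* By Lemma A.1 and $\mathbf P(U^c)\le\omega$, it suffices to bound the probabilities of the events $S>\gamma t$, $-S>\gamma t$ and $N<gt$, each intersected with $U$. In each case we use Lemma B.1 and Markov's inequality.

For either sign, take $f(y)=\exp(\pm\lambda(y-\theta)-v\lambda^2/2)$ with $\lambda=\gamma/v$. Assumption 2 allows $p=1$. If $\pm S>\gamma t$, then $N\le t$ gives

$$
Z=\exp(\pm\lambda S-v\lambda^2N/2)\ge e^{t\gamma^2/(2v)} .
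$$

Hence $\mathbf P(\{\pm S>\gamma t\}\cap U)\le e^{-t\gamma^2/(2v)}$.

Next take $f$ to be a constant $p\in(0,1)$. If $N<gt$, then $Z=p^N\ge p^{gt}$. The third probability is therefore at most $[p^{-g}(1-h+hp)]^t$. For $h<1$, choose $p=\frac{g(1-h)}{h(1-g)}$, so that $1-h+hp=\frac{1-h}{1-g}$. For $h=1$, let $p\downarrow0$. In both cases,

$$
\mathbf P(\{N<gt\}\cap U)\le e^{-t\,\mathrm{kl}(g,h)}. \tag{C.1}
$$

Adding the three bounds and $\omega$ completes the proof. ∎

*Proof of Corollary 3.1.* The first exponent in Proposition 3.1 satisfies $t\gamma_\varepsilon^2/(2v)=\upsilon\sigma^2\varepsilon/(h^2v)\ge\varepsilon$. For the second,

$$
\mathrm{kl}(g,h)=\int_g^h\frac{u-g}{u(1-u)}\,du\ \ge\ \frac{(h-g)^2}{2\min\{1/4,\,h\}}. \tag{C.2}
$$

So $\mathrm{kl}(h/2,h)\ge\max\{h^2/2,\,h/8\}$ and $\mathrm{kl}(h/4,h)\ge9h^2/8$. This gives the stated inclusions of ranges, and $t\,\mathrm{kl}(g,h)\ge\varepsilon$ in both cases. (In the degenerate case $\sigma=0$, we have $S=0$, and Lemma A.1 and (C.1) alone give the conclusion.) ∎

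### C.2 Extensions

*Proof of Corollary 3.2.* The definition of $\overline\alpha_o$ gives

$$
\Gamma\le\Omega_0+\underline w_0^{-1}\sum_{o\ne0}\overline w_o\Omega_o .
$$

As $a_o\to\infty$, $\overline w_o$ decays exponentially in $a_o^2$, while $\Omega_o$ grows linearly. The second term is therefore at most $\eta$ once $C$ is large enough. ∎

*Proof of Proposition 3.2.* Put $x:=\gamma^2/(2v)=2\varepsilon/(th)\le1/4$. Apply Lemma B.1 to $f(y)=\exp(\pm\lambda(y-\theta)-\lambda\gamma)$, with $\lambda=\gamma/v$ and $p=e^{-x}$. If $\pm S>\gamma N$, then $Z\ge1$. Since $1-e^{-x}\ge x/2$,

$$
\mathbf P(\{\pm S>\gamma N\}\cap U)\le(1-hx/2)^t\le e^{-\varepsilon}.
$$

By (C.1) and (C.2), $\mathbf P(\{N<th/2\}\cap U)\le e^{-th/8}\le e^{-\varepsilon}$.

Thus, with probability at least $1-3e^{-\varepsilon}-\omega$, we have $N\ge th/2$ and $|S|\le\gamma N\le\gamma t$. On this event, Lemma A.1 gives $\alpha_o\le\overline\alpha_o$, and (2.1) gives

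$$
|\zeta_t^o-\theta|\le\gamma+\frac{\nu_oa_o}{th/2+\nu_o}.
$$

Averaging with the weights $\alpha_o$ proves the claim. ∎

## D Appendix for Section 3.2

*Proof of Proposition 3.3.* Assumption 2 holds because $\cosh\lambda\le e^{\lambda^2/2}$. Let $k$ be the largest integer strictly below $th/2$, and take $b_0>0$. On the event $\{N=k\}$ we have $|S|\le k$, so

$$
|\zeta_t^\alpha-\theta|\ge\frac{b_0-k}{k+1},
\qquad\text{while}\qquad
\Gamma(\gamma_\varepsilon,h/2)\le\frac{\gamma_\varepsilon t+b_0}{th/2+1}.
$$

(1) Since $k<th/2$, the first fraction exceeds the second for large $b_0$. The left side of (1.1) is then at least

$$
\mathbf P(N=k)=\binom tk h^k(1-h)^{t-k}=e^{-t\,\mathrm{kl}(h/2,h)+o(t)},
$$

by Stirling's formula. For large $t$, this exceeds $4e^{-ct}$.

(2) Here $k=9$ and $\gamma_\varepsilon=\sqrt2$. The two fractions are $99.1$ and $(40\sqrt2+1000)/11<96.1$. The left side of (1.1) is therefore at least $\binom{40}{9}2^{-40}>2.4\times10^{-4}$. The right side is $4e^{-10}<1.9\times10^{-4}$. ∎
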